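# On Cluster Sizes and the Global Convergence of Fisher Scoring for Finite Mixtures of Binomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite mixtures of binomials are fitted by iterative methods, often to clusters of varying size. We determine which designs allow these methods to be trapped by a spurious local maximum. With $s\ge3$ components and at least $2s-1$ trials per cluster, the population likelihood is free of spurious maxima for every true mixture if and only if the cluster sizes differ by at most one. Under every other design, an open set of true mixtures has a spurious maximum which attracts EM, approximate Fisher scoring and exact Fisher scoring. When the sizes do differ by at most one, we also obtain a finite-sample guarantee. Exact scoring, run in moment coordinates with a limit on the step length, computes the maximum likelihood estimate in $O(\log n)$ iterations from any start with distinct components. Its rate does not depend on the separation or the weights of the true components. Up to a constant, the sample need only be large enough to detect them. A warmup on thinned data extends the guarantee to all designs.

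**Keywords:** Binomial; Finite mixture; Local maxima; Fisher scoring; Total positivity.

## 1 Introduction

This paper asks when the iterations used to fit a binomial mixture can be relied on to find the maximum likelihood estimate (MLE). Raim et al. (2014) studied multinomial mixtures with varying cluster sizes and compared three methods: EM (Dempster et al., 1977), exact Fisher scoring, and the approximate Fisher scoring algorithm (AFSA) of Morel and Nagaraj (1993). AFSA replaces the Fisher information matrix (FIM) by its complete data version. In their simulations EM and AFSA were dependable but slow, and exact scoring was fast but erratic. They recommended a hybrid which starts with AFSA and finishes with exact scoring, and mentioned step control and reparameterization as further safeguards. They gave no guarantee that any of these procedures reaches the MLE.

Most of the available theory concerns normal mixtures. Jin et al. (2016) found spurious maxima of the population likelihood when the weights are held fixed. Xu et al. (2018) showed, for two components, that estimating the weights can help. The closest result to ours is due to Balanov and Bendory (2026). For univariate normal mixtures with free weights and a known common variance, they prove that every population local maximum is global, and that population EM converges from any start with distinct means. Their convergence theorem gives no rate and does not cover finite samples.

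On the question of speed, EM can need a power of $n$ iterations when components overlap (Dwivedi et al., 2020). Ho et al. (2020) obtain $O(\log n)$ iterations for Newton's method in a symmetric two-component model. Wang et al. (2026) obtain local linear convergence for overfitted normal mixtures.

We prove two main results. The first identifies the designs under which a binomial mixture with three or more components never has spurious population maxima. Clusters of sizes $m$ and $m+1$ may be combined in any proportions. Any wider spread creates spurious maxima, however few clusters are responsible for it. The same method shows that the theorem of Balanov and Bendory fails as soon as the known variances of the observations are not all equal.

The second result is a global iteration bound for exact Fisher scoring on a finite sample, with any number of components. The main difficulty is that steps must be shortened near mixtures with fewer components, so a lower bound on the score does not bound the number of steps. We construct a potential function which limits how often this can happen.

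Several tools are classical. Total positivity (Karlin, 1968) has long been applied to mixture likelihoods (Lindsay, 1995), and our proof of Theorem 2.1(a) is a determinant form of the argument of Balanov and Bendory. Moment coordinates go back to Blischke (1964) and Lindsay (1989). The step rule and the use of a potential are modeled on interior-point methods (Nesterov and Nemirovskii, 1994).

Section 2 classifies the designs, section 3 treats the scoring algorithm, and section 4 gives a hybrid for arbitrary designs. Section 5 discusses limitations. Notation and basic tools are collected in Appendix A, and the longer proofs in Appendix B.

## 2 Local Maxima under Varying Cluster Sizes

Write $b_{m,x}(t)=\binom mx t^x(1-t)^{m-x}$. A mixture with $s\ge2$ components has parameter $\theta=(p,\pi)$, where $0<p_\ell<1$, $\pi_\ell>0$ and $\sum_\ell\pi_\ell=1$. Its mixing distribution is $G=\sum_\ell\pi_\ell\delta_{p_\ell}$, and $G(\varphi)$ denotes $\int\varphi\,dG$. We observe independent counts with
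$$\Pr(X_i=x)=G^*(b_{m_i,x}),\qquad i=1,\dots,n.$$

The *design* is the list of proportions $\lambda_m$ of clusters having size $m$. Let $m_0$ and $M$ be the smallest and largest sizes present. We assume throughout that $m_0\ge2s-1$, the condition for each size to identify the mixture. The design is *nearly balanced* if $M-m_0\le1$.

Let $Q(m,x)$ be the proportion of clusters with size $m$ and count $x$. Up to a constant, the average log-likelihood is
$$L(G)=\sum_{m,x}Q(m,x)\log P_G(m,x),\qquad P_G(m,x)=\lambda_mG(b_{m,x}).$$
The population version has $Q=P_{G^*}$. Let $S$, $\mathcal I$ and $\widetilde{\mathcal I}$ be the score, the FIM and the complete data FIM, all per observation. Fisher scoring adds $\mathcal I^{-1}S$ to the parameter, and AFSA adds $\widetilde{\mathcal I}^{-1}S$.

**Theorem 2.1.** *Consider the population likelihood.*

*(a) Suppose the design is nearly balanced and $G^*$ has at most $s$ atoms in $(0,1)$. Then $G=G^*$ at every local maximum, and at every stationary point with distinct $p_1,\dots,p_s$.*

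*(b) Suppose $s\ge3$ and the design is not nearly balanced. For a nonempty open set of true parameters there is a local maximum $\theta^\dagger$ with $L(G^\dagger)<L(G^*)$. It has distinct components, a nonsingular FIM and a negative definite Hessian. It is an attracting fixed point of EM, AFSA and Fisher scoring.*

By the implicit function theorem, the conclusions of (b) survive small changes in $Q$ and in the positive $\lambda_m$. Thus, with probability tending to one as $n\to\infty$, all three algorithms converge to a spurious maximum of the sample likelihood from a fixed open set of starts. So does the hybrid of Raim et al. (2014).

**Example 2.2.** Take $s=3$ and clusters of sizes 5 and 7 in any positive proportions. For small $\zeta$, the proof uses true success probabilities $\zeta^2$, $1-\zeta$ and $1-\zeta^2$, the middle one having small weight. The spurious solution nearly recovers the two outer components. It places the remaining one at a probability of order $\zeta$, at the wrong end of the unit interval. No spurious maximum exists with sizes 5 and 6, or with sizes 6 and 7.

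**Corollary 2.3.** *Under the conditions of Theorem 2.1(b), mixtures of multinomials with any number $k\ge3$ of categories also have spurious population maxima with negative definite Hessian.*

*Proof.* Describe component $\ell$ by its first probability $p_\ell$ and its conditional distribution $c_\ell$ on the other categories. In both $\theta^*$ and $\theta^\dagger$, set every $c_\ell$ equal to one interior point $c$. The gradient in $(c_\ell)$ then vanishes for every $(p,\pi)$, so the Hessian is block diagonal. The first block is the binomial Hessian. The second has quadratic form
$$-\mathrm E\Big[(m-X)\Big(\sum_\ell w_\ell e_\ell\Big)^TF\Big(\sum_\ell w_\ell e_\ell\Big)\Big],$$
where $X$ is the first count, $w_\ell$ are the posterior probabilities, and $F$ is the FIM of one trial from $c$. The $w_\ell$ are linearly independent on $X=0,\dots,s-1$ by the Vandermonde determinant, so this form is negative definite. □

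For normal mixtures, no imbalance at all is tolerated.

**Proposition 2.4.** *Suppose observations fall into finitely many groups with known variances, not all equal. In each group they follow a normal location mixture with the same mixing distribution. Then for some three-component truth, the population likelihood of the three-component model with free weights has a non-global local maximum with distinct components.*

## 3 Fisher Scoring in Moment Coordinates

Parameterize $G$ by its moments $\mu_j=G(t^j)$, $1\le j\le2s-1$, and put $\mu_0=1$. By Gaussian quadrature, distributions on $\mathbb R$ with exactly $s$ atoms correspond smoothly and bijectively to vectors for which $(\mu_{i+j})_{0\le i,j<s}$ is positive definite. The atoms and weights are recovered from an eigenvalue problem (Golub and Welsch, 1969).

A direction $d$ in these coordinates acts linearly on polynomials by $d(1)=0$ and $d(t^j)=d_j$. Its size relative to $G$ is
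$$\|d\|_G=\max_{i=0,1}\ \sup_{\sigma\ne0,\ \deg\sigma<s}\frac{|d(t^i\sigma^2)|}{G(\sigma^2)},$$
which is computed from two $s\times s$ eigenvalue problems. For a fixed $\gamma>0$, the iterations are
$$\mu^{(g+1)}=\mu^{(g)}+\eta_g d,\qquad d=\mathcal I^{-1}(\mu^{(g)})S(\mu^{(g)}),\qquad\eta_g=\min\{1,\gamma/\|d\|_{G^{(g)}}\}.\tag{3.1}$$
This is exact Fisher scoring with long steps shortened.

Distances between mixing distributions and between tables are measured by
$$|G-G'|=\max_{j<2s}|G(t^j)-G'(t^j)|,\qquad\|A\|_\lambda^2=\sum_{m,x}A(m,x)^2/\lambda_m.$$
Summing multinomial variances gives
$$\mathrm E\|Q-P_{G^*}\|_\lambda^2\le M/n.\tag{3.2}$$
Let $h(G)$ be the minimum of $G(q^2)$ over monic polynomials $q$ of degree $s-1$. It is positive exactly when $G$ has at least $s$ support points. With $s$ atoms,
$$1/h(G)=\sum_\ell\pi_\ell^{-1}\prod_{j\ne\ell}(p_\ell-p_j)^{-2}.$$

Fix $0<a<1/2$ and put $T=[a/3,1-a/3]$. The positive constants $c,C,c_0,c_1,C_1,\gamma_0$ depend only on $s$, $M$ and $a$. The values of $c$ and $C$ may change between occurrences. We begin with a local statement which holds for every design.

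**Proposition 3.1.** *Let $G^*$ have $s$ atoms in $[a,1-a]$, put $h^*=h(G^*)$, and suppose $\varepsilon=\|Q-P_{G^*}\|_\lambda\le c_0h^*$. Then $L$ has a unique maximizer $\hat G$ among distributions with at most $s$ atoms in $[0,1]$, and $|\hat G-G^*|\le C\varepsilon$. If $\rho=|G-\hat G|\le c_1h^*$, a full scoring step in moment coordinates takes $G$ to $G^+$ with*
$$|G^+-\hat G|\le C(\rho+\varepsilon)\rho/h^*\le\rho/2.$$

**Theorem 3.2.** *Let the design be nearly balanced and $0<\gamma\le\gamma_0$. Suppose some distribution $G^\circ$ on $[a,1-a]$ satisfies*
$$\|Q-P_{G^\circ}\|_\lambda\le c_0h(G^\circ).\tag{3.3}$$
*Start (3.1) at any $G^{(0)}$ with $s$ distinct atoms in $[a,1-a]$, and write $B_g=C\,h(G^{(0)})^{-C}e^{-c\gamma g}$. Then every iterate has $s$ distinct atoms in $T$, and the following hold.*

*(a) For every $G'$ with at most $s$ atoms in $T$,*
$$|G^{(g)}-G'|\le B_g+C\|Q-P_{G'}\|_\lambda.$$

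*(b) If $G^\circ$ has exactly $s$ atoms, the likelihood never decreases and $|G^{(g)}-\hat G|\le B_g$, where $\hat G$ is the global MLE.*

Take $G^\circ=G^*$. By (3.2), condition (3.3) holds with probability at least $1-\alpha$ once $n\ge C/(\alpha h^{*2})$. Accuracy $1/n$ then takes $O(\log n+\log(1/h(G^{(0)})))$ iterations, uniformly over such truths.

The order $h^{*-2}$ is already needed to detect $s$ components. The $(s-1)$-point Gaussian quadrature of $G^*$ is within $Ch^*$ of $G^*$, so the two sampling distributions have Kullback–Leibler divergence at most $Cnh^{*2}$.

## 4 A Hybrid Algorithm for Arbitrary Designs

Theorem 2.1 shows that an AFSA warmup cannot protect against spurious maxima. A warmup which balances the design can. Retaining $m$ of $m'$ trials at random gives
$$b_{m,x}=\sum_{x'}H_{m,m'}(x\mid x')\,b_{m',x'},\qquad H_{m,m'}(x\mid x')=\binom{x'}x\binom{m'-x'}{m-x}\Big/\binom{m'}m.\tag{4.1}$$
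Define the *thinned table* $Q'(x)=\sum_{m,x'}H_{m_0,m}(x\mid x')Q(m,x')$. Its expectation is $P'_{G^*}$, where $P'$ refers to the design with the single size $m_0$.

Let $\gamma$ and $G^{(0)}$ be as in Theorem 3.2, let $n\ge2$ and $0<\alpha<1$, and put
$$g_0=\big\lceil C\gamma^{-1}\log\big(n/h(G^{(0)})\big)\big\rceil,$$
with $C$ large enough that $B_{g_0}\le1/n$.

**Corollary 4.1.** *For any design, let $G^*$ have $s$ atoms in $[a,1-a]$ and let $n\ge C_1/(\alpha h^{*2})$. Run $g_0$ steps of (3.1) on $Q'$, followed by full scoring steps on $Q$. With probability at least $1-\alpha$, for every such start, each step of the second stage at least halves the distance to the MLE of the full data.*

*Proof.* With that probability, $\varepsilon=\|Q-P_{G^*}\|_\lambda\le\sqrt{M/(n\alpha)}$. Thinning contracts the $\ell_1$ norm, so $Q'$ is within $C\varepsilon$ of $P'_{G^*}$. Theorem 3.2(a) and Proposition 3.1 give $|G^{(g_0)}-\hat G|\le1/n+C\varepsilon$. This is at most $c_1h^*$ when $C_1$ is large, and Proposition 3.1 applies. □

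For estimating the true mixture, no lower bound on $h^*$ is needed, and the model may be overfitted.

**Corollary 4.2.** *For any design, let $G^*$ have at most $s$ atoms in $[a,1-a]$. Let $U$ be uniform on that interval, and suppose $\kappa=C_1(n\alpha)^{-1/2}\le1$. Run (3.1) on $(1-\kappa)Q'+\kappa P'_U$. With probability at least $1-\alpha$,*
$$|G^{(g)}-G^*|\le C(n\alpha)^{-1/2}\qquad\text{for all }g\ge g_0.$$

*Proof.* The distribution $G^\circ=(1-\kappa)G^*+\kappa U$ has $h(G^\circ)\ge\kappa h(U)$. So (3.3) holds on the event used above when $C_1$ is large. Apply Theorem 3.2(a) with $G'=G^*$. □

## 5 Conclusions

For binomial mixtures with three or more components, the spread of the cluster sizes decides whether spurious population maxima can occur (Theorem 2.1). When they can, they trap EM, AFSA and exact scoring alike. When they cannot, exact scoring needs no warmup: moment coordinates and a step limit make it globally convergent at a uniform linear rate (Theorem 3.2). Thinning carries this over to the remaining designs.

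The results have limitations. The constants, including $\gamma_0$, are obtained by compactness and may deteriorate quickly with $s$, $M$ and $1/a$. The examples in Theorem 2.1(b) involve small weights and extreme probabilities, and we have not shown how common spurious maxima are at moderate parameter values.

Two cases remain open. We do not know whether two-component mixtures can have spurious maxima under unbalanced designs. Also, only the negative result has been extended to more than two categories.

## A Preliminaries and Notation

All polynomials have degree bounded in terms of $M$, and $\|\varphi\|$ is the largest absolute coefficient. We write $A\asymp B$ for $cB\le A\le CB$.

**Projections.** Let $w$ be monic, of degree at most $2s$, with all zeros in $T$. Polynomial division gives $\varphi=wD_w\varphi+R_w\varphi$, where $D_w$ and $R_w$ depend polynomially on the coefficients of $w$.

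Let $\mathcal D_w$ be the space of linear functionals that vanish on multiples of $w$. If $w$ has zeros $z_1,\dots,z_j$, the divided differences $[z_1,\dots,z_i]$, $i\le j$, form a basis of $\mathcal D_w$ dual to the Newton polynomials. Write $[w,t]$ for the functional $\varphi\mapsto D_w\varphi(t)$, which equals $[z_1,\dots,z_j,t]$.

Extend the notation $P_\nu$ and $|\nu|$ to functionals $\nu$. For a distribution $G$ on $T$, set
$$\langle\nu,\nu'\rangle=\sum_{m,x}P_\nu P_{\nu'}/P_G.$$
Then $\langle G,\nu\rangle=\nu(1)$. For each size $m$ present, the $b_{m,x}$ span the polynomials of degree at most $m$, and $m\ge2s-1$. Hence for $\nu\in\mathcal D_w$,
$$|\nu(\varphi)|\le C|\nu|\,\|\varphi\|,\qquad\langle\nu,\nu\rangle\asymp\|P_\nu\|_\lambda^2\asymp|\nu|^2.\tag{A.1}$$

Let $\Pi_w$ be the orthogonal projection onto $\mathcal D_w$, and define
$$k_w(t,u)=\big\langle(1-\Pi_w)[w,t],\,(1-\Pi_w)[w,u]\big\rangle.$$
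This is a polynomial in $(t,u)$. By (A.1), its coefficients have bounded first and second derivatives in the coefficients of $w$ and the numbers $G(b_{m,x})$. Division gives $(1-\Pi_w)\delta_t=w(t)(1-\Pi_w)[w,t]$. Therefore
$$\langle\delta_t,(1-\Pi_w)\delta_u\rangle=w(t)w(u)k_w(t,u),\tag{A.2}$$
and, for any distribution $G'$ on $T$,
$$|(G'-\Pi_wG')(\varphi)|\le C\,G'(|w|)\,\|\varphi\|.\tag{A.3}$$

**Lemma A.1.** *Suppose the design is nearly balanced.*

*(i) If $\deg w=\deg w'=2s$ and $\nu\in\mathcal D_{w'}$, then $|\Pi_w\nu|\asymp|\nu|$.*

*(ii) If $\deg w<2s$, then $k_w\asymp1$ on $T^2$.*

*Proof.* We claim that for $j\le2s$ and any nodes in $T$, repeated or not,
$$\det\big(\langle[z_1,\dots,z_i],[z'_1,\dots,z'_l]\rangle\big)_{i,l\le j}\asymp1.\tag{A.4}$$
By (4.1), $\langle\nu,\nu'\rangle=\sum_{x,x'}\nu(b_{M,x})A_{xx'}\nu'(b_{M,x'})$, where $A$ is positive definite with nonnegative entries. Since only the sizes $M$ and $M-1$ can occur, $A$ is tridiagonal. Every nonzero minor of a tridiagonal matrix is a product of principal minors and off-diagonal entries. So all minors of $A$ are nonnegative.

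For $x_1<\dots<x_j$, the determinant of $\big([z_1,\dots,z_i]b_{M,x_l}\big)_{i,l}$ never vanishes. Indeed, by Descartes' rule in the variable $t/(1-t)$, a nontrivial combination of these $j$ polynomials has at most $j-1$ zeros in $(0,1)$, counted with multiplicity. At distinct increasing nodes the determinant is a positive multiple of a generalized Vandermonde determinant. It is therefore positive everywhere.

By the Cauchy–Binet formula, the determinant in (A.4) is positive. If $M-1\ge2s-1$, this remains true at $\lambda_M=0$, by the same argument with $M-1$ in place of $M$. Compactness in the nodes, $G$ and $\lambda$ proves the claim.

The matrix in (A.4) thus has a bounded inverse. Since $\langle\Pi_w\nu,e\rangle=\langle\nu,e\rangle$ for $e\in\mathcal D_w$, this gives (i). The Schur complement $k_w(t,u)$ is a ratio of two determinants of the form (A.4), which gives (ii). □

**The scoring direction.** Let $G$ have $s$ atoms in $T$. Put $\omega(t)=\prod_\ell(t-p_\ell)$ and $\Pi=\Pi_{\omega^2}$. The tangent vectors of the model at $G$ are the $e\in\mathcal D_{\omega^2}$ with $e(1)=0$. We identify a moment direction $e$ with the tangent vector $\varphi\mapsto e(R_{\omega^2}\varphi)$. The FIM is then the form $\langle\cdot,\cdot\rangle$.

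For any reference distribution $G'$ on $T$, define the polynomial
$$E_G(t)=\sum_{m,x}(Q-P_{G'})(m,x)\,b_{m,x}(t)/G(b_{m,x}).$$
The score in direction $e$ is $\langle G',e\rangle+e(E_G)$. Hence $\Lambda=G+d$ satisfies $\langle\Lambda,e\rangle=\langle G',e\rangle+e(E_G)$ for all tangent $e$. It also does so for $e=G$, since $G(E_G)=0$. It follows that
$$\Lambda=\Pi G'+Z,\qquad Z\in\mathcal D_{\omega^2},\qquad|Z|\asymp\|R_{\omega^2}E_G\|\le C\|Q-P_{G'}\|_\lambda.\tag{A.5}$$

**Orthogonal polynomials.** Let $q_0=1,q_1,\dots,q_s=\omega$ be the monic orthogonal polynomials of $G$. Their zeros lie in $T$. Put $h_r=G(q_r^2)$ and $\beta_r=h_r/h_{r-1}$. Minimality of $q_r$ gives $1=h_0\ge\dots\ge h_{s-1}=h(G)$. Expanding in the $q_r$ shows that
$$G(\sigma^2)\ge c\,h(G)\|\sigma\|^2\quad(\deg\sigma<s),\qquad c|e|\le\|e\|_G\le C|e|/h(G).\tag{A.6}$$
Iterating the recurrence $q_{r+1}=(t-\alpha_r)q_r-\beta_rq_{r-1}$, in which $\alpha_r\in T$, gives
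$$\omega=U_rq_r+\beta_rU'_rq_{r-1},\qquad\|U_r\|+\|U'_r\|\le C\qquad(1\le r<s).\tag{A.7}$$

**Lemma A.2.** *Along $\mu+\tau e$, the $i$th derivatives at $\tau=0$, for $i=1,2$, of the following quantities are bounded by $C\|e\|_G^i$: the coefficients of $q_r$ for $r\le s$, and both $\log h_r$ and $G(q_r^2\varphi)/h_r$ for $r<s$ and $\|\varphi\|\le1$.*

*Proof.* Assume $\|e\|_G=1$. Let $J$ be the matrix of multiplication by $t$ in the orthonormal basis $q_r/\sqrt{h_r}$ of $L^2(G)$. Along the line, the forms $G(\sigma^2)$ and $G(t\sigma^2)$ have matrices $I+\tau A_0$ and $J+\tau A_1$ in this fixed basis. Both $A_0$ and $A_1$ have operator norm at most one.

Let $K(\tau)$ be the Cholesky factor of $I+\tau A_0$. Then
$$h_r(\tau)=h_rK_{rr}^2,\qquad J(\tau)=K^{-1}(J+\tau A_1)K^{-T}.$$
So $\log h_r(\tau)$ and $J(\tau)$ have bounded derivatives at zero. Finally, $q_r$ is the characteristic polynomial of the leading $r\times r$ block of $J$, and $G(q_r^2\varphi)/h_r=\varphi(J)_{rr}$. □

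## B Additional Proofs

**Proof of Theorem 2.1(a).** Let $G$ be stationary, and choose $a$ so that $T$ contains the atoms of $G$ and $G^*$. Let $\omega$ have a simple zero at each distinct atom of $G$. Stationarity says that $\Pi_{\omega^2}G^*=G$. If there are $s$ distinct atoms, Lemma A.1(i) applied to $G^*-G$ gives $G=G^*$.

Suppose there are fewer, and $G\ne G^*$. Then $G^*(\omega^2)>0$, since otherwise $G^*\in\mathcal D_{\omega^2}$. By (A.2),
$$\chi(t):=\langle\delta_t,G^*-G\rangle=\omega(t)^2\int\omega(u)^2k_{\omega^2}(t,u)\,dG^*(u).$$
Lemma A.1(ii) shows that $\chi''>0$ at each atom. Take two components at the same point $p$, with weights $\pi$ and $\pi'$, and move them by $\tau/\pi$ and $-\tau/\pi'$. This changes $L$ by $\frac12\tau^2(1/\pi+1/\pi')\chi''(p)+O(\tau^3)$. So the point is not a local maximum. □

**Reduction to least squares.** Both counterexamples use a true mixture with one light component. Let $G_0=G_{\vartheta_0}$ have $s-1$ distinct atoms, the zeros of $\omega_0$, and let $u$ be another point. Consider the truth and the candidates
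$$G^*=(1-\xi)G_0+\xi\delta_u,\qquad G=(1-\xi y)G_{\vartheta_0+\xi\psi}+\xi y\delta_t,$$
where $y>0$ and $t$ is not an atom of $G_0$. As $\xi\to0$, we have $\xi^{-1}(P_G-P_{G^*})\to P_\nu$, where
$$\nu=\psi\cdot\nabla_\vartheta G_{\vartheta_0}+y(\delta_t-G_0)-(\delta_u-G_0).$$

Use the inner product at $G_0$, with its norm, and put $\Pi_0=\Pi_{\omega_0^2}$. For fixed $(y,t)$, the map $\psi\mapsto\Pi_0\nu$ is an affine bijection onto the elements of $\mathcal D_{\omega_0^2}$ with zero mass. So $\Pi_0\nu$ may replace $\psi$ as a coordinate. Taylor expansion gives
$$2\xi^{-2}\{L(G^*)-L(G)\}\to\|\Pi_0\nu\|^2+\Psi(y,t),\qquad\Psi(y,t)=\|(1-\Pi_0)(y\delta_t-\delta_u)\|^2.\tag{B.1}$$
For binomials the convergence is locally uniform together with all derivatives. In addition, $\xi^{-2}\mathcal I$ converges to the Gram matrix of the partial derivatives of $\nu$.

**Proof of Theorem 2.1(b).** Put $\Delta=M-m_0\ge2$ and $j=2s-4$, so that $j+\Delta\le M-2$. For small $\zeta>0$, let
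$$G_0=\frac1N\Big(\sum_{i=1}^{s-2}\delta_{i\zeta^{2\Delta-2}}+\zeta^{2\Delta(j+1)-2M}\,\delta_{1-\zeta^2}\Big),\qquad u=1-\zeta,$$
where $N$ normalizes the mass. For some constants $\kappa_x>0$,
$$NG_0(b_{M,x})=(\kappa_x+o(1))\,\zeta^{2f(x)},\qquad f(x)=\min\{(\Delta-1)x,\ \Delta(j+1)-x\}.$$
The function $f$ increases strictly up to $j+1$ and then decreases strictly. Also $f(j)=f(j+\Delta)$. Represent a functional by the vector
$$v(\nu)_x=\nu(b_{M,x})\big/\sqrt{NG_0(b_{M,x})},\qquad0\le x\le M.$$
Write $\mathbf e_x$ for the unit vectors and $a_x=\binom Mx/\sqrt{\kappa_x}$. We find the limit of $\Psi$ as $\zeta\to0$.

*Step 1: the inner product.* By (4.1), $\langle\nu,\nu'\rangle=Nv(\nu)^TWv(\nu')$, where
$$W=\sum_{m,i}\lambda_m\,\mathbf g_{m,i}\mathbf g_{m,i}^T,\qquad\mathbf g_{m,i}(x)=H_{m,M}(i\mid x)\sqrt{G_0(b_{M,x})/G_0(b_{m,i})}.$$
The vector $\mathbf g_{m,i}$ is supported on the window $i\le x\le i+M-m$. By (4.1) again, its entries have positive limits at the minimizers of $f$ in that window, and tend to zero elsewhere.

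If $x<x'$ and $f(x)=f(x')$, then $x\le j$ and $x'\ge j+\Delta$. The endpoints of a window differ by at most $\Delta$. So only the window $[j,j+\Delta]$ can have two minimizers, and this window does occur, for $m=m_0$. Thus $W\to W^0\succeq\lambda_MI$, where $W^0$ is diagonal except that
$$W^0_{j,j+\Delta}=W^0_{j+\Delta,j}>0.$$

*Step 2: the projection.* Consider the part of $v(\mathcal D_{\omega_0^2})$ that comes from the $s-2$ small atoms. It is spanned by the divided differences, of orders $i=0,\dots,j-1$ in the odds $z=t/(1-t)$, of the vector with entries $\binom Mx z^x/\sqrt{NG_0(b_{M,x})}$.

The $i$th divided difference of $z^x$ is $0$ for $x<i$, is $1$ for $x=i$, and is $O(\zeta^{2(\Delta-1)(x-i)})$ for $x>i$. For $x>i$ we have $f(x)-f(i)\le(\Delta-1)(x-i)$. So the normalized $i$th vector tends to $\mathbf e_i$.

The same argument in the variable $(1-t)/t$ shows that the last atom contributes $\mathbf e_M$ and $\mathbf e_{M-1}$. By Step 1, $1-\Pi_0$ therefore converges to the map that deletes the coordinates outside $j\le x\le M-2$.

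*Step 3: the minimum.* Put $t=z\zeta^{\Delta-1}$. Locally uniformly in $z>0$, with derivatives,
$$v(\delta_t)\to\sum_{x\le j+1}a_xz^x\mathbf e_x,\qquad\zeta^{\Delta(j+1)-M}v(\delta_u)\to\sum_{x\ge j+1}a_x\mathbf e_x.$$
Put $\bar y=\zeta^{\Delta(j+1)-M}y$. Use the coordinates $A=\bar ya_jz^j$ and $B=\bar ya_{j+1}z^{j+1}$, which range over the positive quadrant. After rescaling, the residual in $\Psi$ converges to
$$A\mathbf e_j+B\mathbf e_{j+1}-\sum_{x=j+1}^{M-2}a_x\mathbf e_x.$$
Its squared $W^0$-norm is
$$W^0_{jj}A^2-2W^0_{j,j+\Delta}a_{j+\Delta}A+W^0_{j+1,j+1}(B-a_{j+1})^2+\text{const}.$$
Because $W^0_{j,j+\Delta}>0$, this has a nondegenerate minimum inside the quadrant.

For small $\zeta$, it follows that $\Psi$ has a nondegenerate local minimum with $y>0$ and $t$ of order $\zeta^{\Delta-1}$. This $t$ differs from $u$ and from the atoms of $G_0$. Fix such a $\zeta$. By (B.1), for small $\xi$ the likelihood has a nondegenerate local maximum $G^\dagger\ne G^*$ with distinct atoms. Identifiability gives $L(G^\dagger)<L(G^*)$, and the FIM is nonsingular by (A.1).

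*Step 4: attraction.* Let $\mathcal J\succ0$ be minus the Hessian at $\theta^\dagger$. The eigenvalues of $\mathcal I^{-1}\mathcal J$ do not depend on the coordinates. The limiting residual in Step 3 is affine in $(A,B)$, so the Hessian of half its squared norm equals the Gram matrix of its derivatives. Taking $\zeta$ and then $\xi$ small therefore puts these eigenvalues in $(1/2,3/2)$. The Jacobian $I-\mathcal I^{-1}\mathcal J$ of scoring then has spectral radius below one.

Let $K(m,x)\succeq0$ be the conditional expectation, given $(m,x)$, of minus the complete data Hessian in $\theta$. Then $\widetilde{\mathcal I}=\sum P_{G^\dagger}K$. Put $\mathcal J_c=\sum QK$. The missing information identity gives $\mathcal J\preceq\mathcal J_c$, and the Jacobian of EM is $I-\mathcal J_c^{-1}\mathcal J$ (Dempster et al., 1977). For small $\xi$ we have $Q\le\frac32P_{G^\dagger}$, so $\mathcal J\preceq\frac32\widetilde{\mathcal I}$. Hence the Jacobians of EM and AFSA also have spectral radius below one.

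All these properties persist under small changes of $\theta^*$, by the implicit function theorem. □

**Proof of Proposition 2.4.** Rescale so that the group precisions $\tau_i$ have maximum $1$ and minimum $\tau<1$. Take $G_0=\frac12(\delta_{-R}+\delta_R)$. Define the inner product with integrals in place of sums. Let $\Pi_0$ project onto the evaluations and first derivatives at $\pm R$. For fixed $R$, (B.1) holds locally uniformly by dominated convergence, since the likelihood ratios and their derivatives grow at most exponentially.

By Laplace's method, group $i$ contributes $\exp\{\tau_iR^2\mathcal E(z,z')+o(R^2)\}$ to $\langle\delta_{Rz},\delta_{Rz'}\rangle$, locally uniformly, where
$$\begin{aligned}2\mathcal E(z,z')&=\max_x\{(|x|-1)^2-(x-z)^2-(x-z')^2\}\\&=1-z^2-z'^2+(|z+z'|-1)_+^2.\end{aligned}$$
The same expression bounds the derivatives. The Gram matrix defining $\Pi_0$ has a positive definite limit. Its entries linking $-R$ with $R$, and those of its inverse, are at most $\exp\{-\tau R^2/2+o(R^2)\}$ in size.

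Let $t=Rz$ with $-1<z<-1/2$, and $u=Rz'$ with $z'=0.9$. These bounds give
$$|\langle\delta_t,\Pi_0\delta_u\rangle|\le e^{-\tau R^2\min(z^2,z'^2)/2+o(R^2)},\qquad\langle\delta_t,\Pi_0\delta_t\rangle\le e^{o(R^2)}.$$
Both are negligible compared with the unprojected terms. So $K^0(t,u)=\langle\delta_t,(1-\Pi_0)\delta_u\rangle$ satisfies
$$K^0(t,u)=e^{\tau R^2(1-z^2-z'^2)/2+o(R^2)},\qquad K^0(t,t)=e^{R^2(1+z)^2+o(R^2)}.$$
The least precise group dominates the first quantity because its exponent is negative. The most precise group dominates the second.

The minimum of $\Psi$ over $y$ occurs at a positive $y$, and equals a constant minus $K^0(t,u)^2/K^0(t,t)$. Up to a constant, the logarithm of this ratio divided by $R^2$ tends to $-\tau z^2-(1+z)^2$. This has a strict maximum at $z=-1/(1+\tau)$, which lies in $(-1,-1/2)$ because $\tau<1$.

For large $R$ there is therefore a compact rectangle in $(y,t)$ on which the minimum of $\Psi$ is below all boundary values. Its range of $t$ avoids $u$ and $\pm R$. By (B.1), for small $\xi$ the likelihood has a local maximum with distinct atoms and $G\ne G^*$. It is not global, by identifiability. □

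**Proof of Proposition 3.1.** By (A.6), any moment vector within $ch^*$ of $G^*$ is positive on $\sigma^2$, $(t-a/3)\sigma^2$ and $(1-a/3-t)\sigma^2$ for nonzero $\sigma$ of degree below $s$. It therefore belongs to a distribution with $s$ atoms inside $T$. For small $c$, that distribution has $h\ge h^*/2$.

A maximizer $\hat G$ exists by compactness. It satisfies $\mathrm{KL}(Q\|P_{\hat G})\le\mathrm{KL}(Q\|P_{G^*})\le C\varepsilon^2$. Pinsker's inequality gives $|\hat G-G^*|\le C\varepsilon$. Thus $\hat G$ is an interior stationary point, and $\|Q-P_{\hat G}\|_\lambda\le C\varepsilon$.

Now let $G$ be any distribution with $s$ atoms in $T$. Put $\rho=|G-\hat G|$ and $\sigma=\omega-\hat\omega$. Then
$$\hat G(\sigma^2)=(\hat G-G)(\omega\sigma),\qquad G(\sigma^2)=(\hat G-G)(\hat\omega\sigma),$$
and both are at most $C\rho\|\sigma\|$. With (A.6), this gives
$$\|\omega-\hat\omega\|\le C\rho/h^*,\qquad\hat G(\omega^2)+G(\hat\omega^2)\le C\rho^2/h^*.\tag{B.2}$$
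Use (A.5) with reference $\hat G$. Stationarity means $R_{\hat\omega^2}E_{\hat G}=0$. Hence
$$|Z|\le C\|R_{\omega^2}E_G-R_{\hat\omega^2}E_{\hat G}\|\le C\varepsilon(\rho+\|\omega-\hat\omega\|)\le C\varepsilon\rho/h^*.\tag{B.3}$$

The full step has the moments of $\Lambda$. By (A.3), (B.2) and (B.3), $|\Lambda-\hat G|\le C(\rho+\varepsilon)\rho/h^*$. Choosing $c_1$ and then $c_0$ small gives the contraction. A second maximizer would be a fixed point within $C\varepsilon\le c_1h^*$ of $\hat G$, so it equals $\hat G$. □

The next two lemmas assume the hypotheses of Theorem 3.2, with $c_0$ and $\gamma_0$ sufficiently small. In both, $G$ has $s$ atoms in $T$ and $d$ is its scoring direction. Put
$$\varepsilon=\|Q-P_{G^\circ}\|_\lambda,\qquad\Omega=G^\circ(\omega^2)+\varepsilon,$$
$$v_r=G^\circ(q_r^2)/h_r,\qquad V_r=v_0+\dots+v_r,\qquad V=V_{s-1}.$$
Note that $V_r\ge v_0=1$. For $r<s$ we have $h(G^\circ)\le G^\circ((t^{s-1-r}q_r)^2)\le h_rv_r$. Together with (3.3) and (A.7), this gives
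$$\varepsilon\le c_0h_rv_r,\qquad\Omega\le Ch_rV_r\qquad(0\le r<s).\tag{B.4}$$
By (A.3), and (A.5) with reference $G^\circ$,
$$|\Lambda(\varphi)-G^\circ(\varphi)|\le C\Omega\|\varphi\|.\tag{B.5}$$
In particular $|d|\le C$. For $i,j<s$, the Cauchy–Schwarz inequality now gives
$$|d(q_iq_j)|+|d(tq_iq_j)|\le C\sqrt{h_iV_i\,h_jV_j}.\tag{B.6}$$
Consequently $\|d\|_G\le CV$.

**Lemma B.1.** *There is a smooth function $\Phi(G)$ with the following properties.*

*(i) $-C+C\log h(G)\le\Phi(G)\le C$.*

*(ii) Its $i$th derivative along any moment direction $e$ is at most $C\|e\|_G^i$ in absolute value, for $i=1,2$.*

*(iii) Its derivative along $d$ is at least $V-C$.*

*In particular, $V\le C(1+\|d\|_G)$.*

*Proof.* For $1\le r<s$, put $Y=(1-\Pi_{q_r^2})G$ and $k=k_{q_r^2}$. By (A.2),
$$F_r:=\langle Y,Y\rangle=\iint q_r(t)^2q_r(u)^2k(t,u)\,dG(t)\,dG(u).$$
Lemma A.1(ii) gives $F_r\asymp h_r^2$. Expand $k$ in monomials and apply Lemma A.2 to $F_r/h_r^2$. This shows that $\log F_r$ satisfies (i) and (ii).

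Let a dot denote differentiation along $d$. We will prove that
$$\dot F_r\ge h_r^2\big(cv_r-C\sqrt{V_rV_{r-1}}\big).\tag{B.7}$$

*Variation of the integrand.* Differentiating the orthogonality relations gives
$$\dot q_r=-\sum_{i<r}q_i\,d(q_rq_i)/h_i.$$
By (B.6), $G(\dot q_r^2)\le Ch_rV_rV_{r-1}$ and $\|\dot q_r\|\le C\sqrt{V_rV_{r-1}}$. Also $|\dot k|\le C(\|\dot q_r\|+|d|)$. By Cauchy–Schwarz, the variation of the integrand contributes at most $Ch_r^2\sqrt{V_rV_{r-1}}$ in absolute value.

*Variation of the measure.* This contributes $2d(\varphi)$, where
$$\varphi(t)=\langle\delta_t,Y\rangle=q_r(t)^2\int q_r(u)^2k(t,u)\,dG(u),\qquad\|\varphi\|\le Ch_r.$$
By (A.5),
$$d(\varphi)=G^\circ(\varphi)+Z(\varphi)-F_r-\langle(1-\Pi)G^\circ,Y\rangle.\tag{B.8}$$
Lemma A.1(ii) gives $G^\circ(\varphi)\ge ch_r^2v_r$. By (B.4), $|Z(\varphi)|\le Cc_0h_r^2v_r$, which is absorbed when $c_0$ is small. The third term is $O(h_r^2)$.

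It remains to bound the last term. The polynomial $\langle(1-\Pi)G^\circ,\delta_t\rangle$ is annihilated by $\mathcal D_{\omega^2}$. It therefore equals $\omega^2\chi$, and $\|\chi\|\le C\Omega$ by (A.3). The inner product in (B.8) is
$$Y(\omega^2\chi)=-(\Pi_{q_r^2}G)(\omega^2\chi).$$
Let $G_r$ be the $r$-point Gaussian quadrature of $G$, which is supported on the zeros of $q_r$. Since $(G-G_r)(\phi)=G(q_r^2D_{q_r^2}\phi)$ for all $\phi$, we can write
$$\Pi_{q_r^2}G=G_r+Y',\qquad Y'\in\mathcal D_{q_r^2},\qquad|Y'|\le Ch_r.$$
By (A.7),
$$|G_r(\omega^2\chi)|\le C\Omega\beta_r^2G_r(q_{r-1}^2)=C\Omega\beta_rh_r.$$
Again by (A.7), $\|\omega^2-U_r^2q_r^2\|\le C\beta_r$. Since $Y'$ vanishes on multiples of $q_r^2$, also $|Y'(\omega^2\chi)|\le C\Omega\beta_rh_r$. Finally, (B.4) at level $r-1$ gives $\Omega\beta_rh_r\le Ch_r^2V_{r-1}$. This proves (B.7).

Since $v_r=V_r-V_{r-1}$, (B.7) and the arithmetic-geometric mean inequality give
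$$\dot F_r/F_r\ge c_2V_r-C_2V_{r-1}$$
for some constants $c_2,C_2>0$. Define
$$\Phi=c_2^{-1}\sum_{r=1}^{s-1}(C_2/c_2)^{s-1-r}\log F_r.$$
The lower bounds telescope to $V-CV_0=V-C$. □

**Lemma B.2.** *For $0\le\tau\le\eta=\min\{1,\gamma/\|d\|_G\}$, the moments $\mu+\tau d$ belong to a distribution $G_\tau$ with $s$ atoms in $T$, and $\|d\|_{G_\tau}\le2\|d\|_G$.*

*Proof.* For $\gamma\le1/2$ we have $(G+\tau d)(\sigma^2)\ge G(\sigma^2)/2$ whenever $\deg\sigma<s$. This gives the existence of $G_\tau$ and the norm bound.

The atoms of $G_\tau$ are at most $b$ exactly when $G_\tau((b-t)\sigma^2)\ge0$ for all such $\sigma$. We treat the upper endpoint of $T$; the lower one is handled in the same way. Let $p$ be the largest atom of $G$.

*Case (i): $p\le1-2a/3$.* Then $G_\tau((1-a/3-t)\sigma^2)\ge(a/3-2\gamma)G(\sigma^2)\ge0$.

*Case (ii): $p>1-2a/3$.* Now $p-t\ge a/3$ on the support of $G^\circ$. We show that the largest atom does not increase. Put $\omega_1=\omega/(t-p)$ and $w=(t-p)\omega_1^2$. Then $G^\circ(\omega^2)\ge cG^\circ(\omega_1^2)\ge c\varepsilon/c_0$.

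The space $\mathcal D_{\omega^2}$ is the orthogonal sum of $\mathcal D_w$ and the line through $(1-\Pi_w)[w,p]$. The latter functional takes the value $1$ at $w$. Hence
$$(\Pi\delta_u)(w)=w(u)\,k_w(u,p)/k_w(p,p).$$
Integrating against $G^\circ$ and using Lemma A.1(ii) gives
$$d(-w)=\Lambda(-w)\ge cG^\circ(\omega^2)-C\varepsilon\ge c\Omega.\tag{B.9}$$

In particular $\Omega\le C\|d\|_GG(\omega_1^2)$. By (B.5),
$$G(\omega_1^2)=\Lambda(\omega_1^2)-d(\omega_1^2)\le C\Omega+\|d\|_GG(\omega_1^2)\le C\|d\|_GG(\omega_1^2).$$
So $\|d\|_G\ge c$, and Lemma B.1 gives $\eta V\le C\gamma$.

Write $\sigma=y\omega_1+\phi$ with $\deg\phi\le s-2$, and put $N^2=G^\circ(\phi^2)+\Omega\|\phi\|^2$. We have
$$(p-t)\sigma^2=-y^2w-2y\omega\phi+(p-t)\phi^2.$$
By (B.5) and (B.9),
$$\Lambda((p-t)\sigma^2)\ge c\Omega y^2-C|y|\sqrt\Omega\,N-CN^2\ge-CN^2.$$
Expand $(p-t)\phi=\sum_{i<s}y_iq_i$. Using (B.4) and $p-t\ge a/3$ on the support of $G^\circ$,
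$$N^2\le CV\sum_iy_i^2h_i=CV\,G((p-t)^2\phi^2)\le CV\,G((p-t)\sigma^2).$$
Since $d=\Lambda-G$ and $V\ge1$, it follows that
$$G_\tau((p-t)\sigma^2)\ge(1-C\eta V)\,G((p-t)\sigma^2)\ge0.\qquad\square$$

**Proof of Theorem 3.2.** The iterates are well defined and stay in $T$ by Lemma B.2.

*Total step length.* Lemmas B.1 and B.2, with $\|d\|_G\le CV$, show that one step increases $\Phi$ by at least
$$\eta(c\|d\|_G-C)-C(\eta\|d\|_G)^2\ge\tfrac c2\eta\|d\|_G-C\eta.$$
Each step has $\eta=1$ or $\eta\|d\|_G=\gamma$, so $\eta\|d\|_G\ge\gamma-\eta$. Summing over steps and using Lemma B.1(i) gives
$$\sum_{i<g}\eta_i\ge c\gamma g-C+C\log h(G^{(0)}).\tag{B.10}$$

*Gain per step.* Let $G'$ have at most $s$ atoms in $T$. Put $\rho=|G-G'|$ and $\varepsilon'=\|Q-P_{G'}\|_\lambda$. By (A.5) and Lemma A.1(i),
$$d=\Pi(G'-G)+Z,\qquad|\Pi(G'-G)|\asymp\rho,\qquad|Z|\le C\varepsilon'.\tag{B.11}$$
Hence $\rho\le C(|d|+\varepsilon')$.

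Along the step, the table $P=P_{G_\tau}$ has derivative $\dot P(m,x)=\lambda_md(R_{\omega_\tau^2}b_{m,x})$. By Lemma A.2, $|\dot P/P|\le C|d|$ and $|\ddot P/P|\le C|d|\,\|d\|_G$. Since $\sum\ddot P=0$,
$$\ddot L=-\sum\dot P^2/P+\sum(Q-P)\{\ddot P/P-(\dot P/P)^2\}.$$
The first sum differs from $\langle d,d\rangle=\dot L(0)$ by at most $C\gamma|d|^2$. The second is at most $C(|d|+\varepsilon')|d|\,\|d\|_G$ in absolute value. Since $\eta\le1$ and $\gamma$ is small, Taylor's formula gives
$$L(G_\eta)-L(G)\ge\eta\big\{c|d|^2-C\eta\|d\|_G\,|d|\,\varepsilon'\big\}.\tag{B.12}$$

Put $\Gamma=L(G')-L(G)$, and take $G'$ as the reference in the definition of $E$. Expanding $\log(P_G/P_{G'})$ gives
$$\Gamma=\mathrm{KL}(P_{G'}\|P_G)-(G-G')(E_{G'})+O(\varepsilon'\rho^2),\qquad\mathrm{KL}(P_{G'}\|P_G)\asymp\rho^2.\tag{B.13}$$

*Part (a).* The middle term of (B.13) is $O(\varepsilon'\rho)$. Therefore
$$c\rho^2-C\varepsilon'^2\le\Gamma\le C\rho^2+C\varepsilon'^2.$$
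By (B.11) and (B.12), the gain in one step is at least $c\eta(\Gamma-C_3\varepsilon'^2)$ for some constant $C_3$, where we may take $c\le1$. Thus
$$\Gamma_g\le C_3\varepsilon'^2+C\exp\Big(-c\sum_{i<g}\eta_i\Big).$$
Combining this with (B.10) proves (a).

*Part (b).* Apply Proposition 3.1 with $G^*=G^\circ$, and take $G'=\hat G$. Then $\varepsilon'\le Cc_0h^*$. The bounds (B.2) and (B.3) hold for every $G$ with $s$ atoms in $T$. By (B.3) and (B.11), $|d|\asymp\rho$.

The polynomial $E_{\hat G}$ is a multiple of $\hat\omega^2$. So by (B.2), the middle term of (B.13) has size at most $C\varepsilon'G(\hat\omega^2)\le Cc_0\rho^2$. Hence $\Gamma\asymp\rho^2$.

We claim that $\eta\|d\|_G\varepsilon'\le Cc_0|d|$. If $\rho\le c_1h^*$, then $h(G)\ge h^*/2$ and the claim follows from (A.6). Otherwise it follows from $\eta\|d\|_G\le1$ and $h^*\le C\rho\le C|d|$.

For small $c_0$, (B.12) now gives a gain of at least $c\eta\Gamma\ge0$. Therefore $\Gamma_g\le C\exp(-c\sum_{i<g}\eta_i)$, and (B.10) completes the proof. □
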